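# Founded Autoepistemic Equilibrium Logic Can Be Split Across Cycles of Epistemic Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Epistemic splitting obtains the world views of an epistemic logic program from two parts, one of which queries the other. Fandinno (2019) proved this property for Founded Autoepistemic Equilibrium Logic (FAEEL). We extend that theorem to any number of modules that may query each other, even through positive cycles, and that may contain quantifiers over ground terms and nested modal operators. We assume that the modules own disjoint sets of atoms, that no module derives the atoms of another, and that foreign atoms occur only inside modal formulas about a single module. Under these assumptions, we characterise the FAEEL-world views of the whole by those of reducts of the modules. For programs, including disjunctive ones, the modules only have to agree on a well-order of the true queries. For general theories, each set of true queries involving several modules has to be supported by one of them. For finite signatures and queries of the form $\mathbf K a$, both characterisations use exactly the least number of cases achievable by any method that inspects each module separately.

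**Keywords:** Answer Set Programming, Epistemic Logic Programs, Splitting, Modularity

## 1 Introduction

Epistemic logic programs (Gelfond 1991) are disjunctive programs whose rules can ask what holds in all stable models. A literal $\mathbf K a$ states that $a$ belongs to each of them. The meaning of a program is given by its *world views*, which are sets of stable models that agree with the answers assumed for such questions. Consider, for instance, the rules

$$a\leftarrow \mathbf K b \tag{1}$$

$$b\leftarrow \mathbf K a \tag{2}$$

Gelfond's semantics (G91) gives them two world views, $[\emptyset]$ and $[\{a,b\}]$. In the second, each belief rests on the other, and *Founded Autoepistemic Equilibrium Logic* (FAEEL; Cabalar et al. 2020) rejects it. If we add

$$c\vee d\qquad a\leftarrow c\qquad a\leftarrow d \tag{3}$$

then $a$ follows by cases, and both semantics yield the single world view $[\{a,b,c\},\{a,b,d\}]$.

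*Epistemic splitting* (Cabalar et al. 2021) allows a program to be analysed in parts. If a top part refers to a bottom part only through modal literals, we may solve the bottom, replace those literals by their truth values, and then solve the top. Fandinno (2019) proved that this procedure is correct for FAEEL.

That theorem has two limitations. First, queries must run in one direction. Program (1)–(3) has no non-trivial splitting, although its parts on $\{a,c,d\}$ and $\{b\}$ communicate only through $\mathbf K a$ and $\mathbf K b$. Second, the theorem covers only ground programs. Fandinno et al. (2022, Section 4.2) list the extension of epistemic splitting to theories with quantifiers as an open issue.

Our main contribution is a splitting theorem for FAEEL that has neither limitation. It keeps the requirements that each module derives only its own atoms and that it refers to the others only through modal queries, each about one module. For programs, the idea is to order the true queries and to replace each of them, in the module that asks it, by the conjunction of the *earlier queries to that same module*. With $\mathbf K a<\mathbf K b$, rule (1) becomes $a\leftarrow\mathbf K a$ and rule (2) becomes $b\leftarrow\top$. The two parts now share no atom and can be checked separately.

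For general theories an order does not always exist, and we give a condition on sets of queries that takes its place. A second contribution shows that this difference is unavoidable. For finite signatures with queries $\mathbf K a$, we determine exactly how many cases a module-by-module characterisation must distinguish, both for programs and for theories. Our characterisations attain these two numbers.

Section 2 fixes the language and the semantics. Section 3 introduces modular theories and their reducts. Section 4 contains the main theorem, its consequences and its optimality. Section 5 compares it with earlier results, and Section 6 closes the paper.

## 2 Background

Formulas over a set of atoms $At$ are given by

$$\varphi::= a\mid \textstyle\bigwedge\Phi\mid\bigvee\Phi\mid\varphi_1\to\varphi_2\mid\mathbf K\varphi\mid\mathbf M\varphi$$

where $a\in At$ and $\Phi$ is a possibly infinite set of formulas. We write $\top$ for $\bigwedge\emptyset$, $\bot$ for $\bigvee\emptyset$, $\neg\varphi$ for $\varphi\to\bot$, and $\psi\leftarrow\varphi$ for $\varphi\to\psi$. Quantifiers range over ground terms and are read as conjunctions and disjunctions (Truszczyński 2012). An explicitly negated atom is treated as a new atom, with the usual constraint. We take $\mathbf M$ as primitive; its reading as $\neg\mathbf K\neg$ is also expressible.

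A *theory* is a set of formulas. A formula is *modal* if it has the form $\mathbf K\varphi$ or $\mathbf M\varphi$, and *objective* if it has no modal subformula. A *program* is a set of rules $a_1\vee\dots\vee a_n\leftarrow L_1\wedge\dots\wedge L_m$. Here each $L_j$ is $l$, $\mathbf K l$, $\neg\mathbf K l$ or $\neg\neg\mathbf K l$, where $l$ is an atom or truth constant preceded by at most two negations.

An occurrence is *strictly positive* if it lies in no antecedent, and *negated* if it lies in the scope of a negation. An occurrence that is not negated is *even* or *odd* according to the number of antecedents containing it.

### 2.1 Belief Views

We use the three-valued presentation of the logic of here-and-there. An *HT-interpretation* $e=\langle H,T\rangle$, with $H\subseteq T\subseteq At$, gives value $1$ to the atoms in $H$, value $\frac12$ to those in $T\setminus H$, and value $0$ to the rest. It is *total* if $H=T$, and is then identified with $T$. We put $e^t=T$ and $e|_U=\langle H\cap U,T\cap U\rangle$.

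A *belief view* $V$ is a non-empty set of HT-interpretations, written in square brackets. It is *total* if all its members are. The views $V^t$ and $V|_U$ are defined memberwise. The value $V(e,\varphi)$ is defined by

- $V(e,a)=e(a)$;
- $V(e,\bigwedge\Phi)=\min_{\varphi\in\Phi}V(e,\varphi)$ and $V(e,\bigvee\Phi)=\max_{\varphi\in\Phi}V(e,\varphi)$, with $\min\emptyset=1$ and $\max\emptyset=0$;
- $V(e,\varphi\to\psi)=1$ if $V(e,\varphi)\le V(e,\psi)$, and $V(e,\varphi\to\psi)=V(e,\psi)$ otherwise;
- $V(e,\mathbf K\varphi)=\min_{f\in V}V(f,\varphi)$ and $V(e,\mathbf M\varphi)=\max_{f\in V}V(f,\varphi)$.

Value $1$ corresponds to satisfaction as defined by Fandinno (2019). For a modal formula $q$ we simply write $V(q)$. We say that $(V,e)$ *satisfies* a theory $\Gamma$ if $V(e,\varphi)=1$ for all $\varphi\in\Gamma$. The view $V$ is a *model* of $\Gamma$, written $V\models\Gamma$, if this holds for all $e\in V$.

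The following facts follow from these clauses, the first three by structural induction.

**Observation 1.**

- (a) $V^t(e^t,\varphi)=\lceil V(e,\varphi)\rceil$. In particular, $V(e,\neg\varphi)=V^t(e^t,\neg\varphi)$.
- (b) If $Atoms(\varphi)\subseteq U$, then $V(e,\varphi)=V|_U(e|_U,\varphi)$.
- (c) If $V(e,\varphi)=\frac12$, then some atom with a strictly positive occurrence in $\varphi$ has value $\frac12$ in $e$ or in a member of $V$.
- (d) Implication is antitone in the value of its antecedent and monotone in that of its consequent. All other operators are monotone.

### 2.2 G91 and FAEEL

The letter $W$ always denotes a total belief view. A set $T$ is a *stable model* of an objective theory $\Delta$, written $T\in\mathrm{SM}[\Delta]$, if $T$ satisfies $\Delta$ and no non-total $e$ with $e^t=T$ does.

Let $\Gamma^W$ result from replacing each maximal modal subformula of $\Gamma$ by $\top$ or $\bot$, according to its value in $W$. Thus $e$ satisfies $\Gamma^W$ iff $(W,e)$ satisfies $\Gamma$. We call $W$ a *G91-world view* of $\Gamma$ if $W=\mathrm{SM}[\Gamma^W]$. Every G91-world view is a model.

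A *belief model* of $\Gamma$ is a pair $(V,e)$ that satisfies $\Gamma$ and has $V\models\Gamma$. A total belief model $(W,T)$ is *in equilibrium* if no other belief model $(V,e)$ has $V^t=W$ and $e^t=T$. We call $W$ a *FAEEL-world view* if

$$W=\{T\mid (W,T)\text{ is a belief model in equilibrium}\}.$$

A *witness against $W$ for $\Gamma$* is a non-total model $V$ of $\Gamma$ with $V^t=W$. The total models without witnesses are the *FEEL-world views* of Fandinno (2019), who proved the following result for finitary formulas. The appendix checks it for the present language.

**Theorem 1** (Fandinno 2019). *$W$ is a FAEEL-world view of $\Gamma$ iff it is a G91-world view of $\Gamma$ and there is no witness against it for $\Gamma$.*

### 2.3 Epistemic Splitting

Suppose that the sets $U_i$ are pairwise disjoint and cover $At$, and that the members of each $V_i$ contain only atoms of $U_i$. The *product* of the $V_i$ is

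$$\textstyle\bigsqcup_i V_i=\{e\mid e|_{U_i}\in V_i\text{ for all }i\}.$$

If no factor is empty, its restriction to $U_i$ is $V_i$. Moreover, $(\bigsqcup_iV_i)^t=\bigsqcup_iV_i^t$.

Let $P^W_U$ result from a theory $P$ by replacing its maximal modal subformulas with all atoms in $U$ by their truth values in $W$. The theorem that we extend is the following.

**Theorem 2** (Fandinno 2019, Main Theorem). *Let $B\cup P$ be a program such that $Atoms(B)\subseteq U$ and no atom of $U$ occurs in a head or an objective body literal of $P$. Its FAEEL-world views are exactly the products $W_b\sqcup W_t$, where $W_b$ is a FAEEL-world view of $B$ and $W_t$ is a FAEEL-world view of $P_U^{W_b}$.*

## 3 Modular Epistemic Theories

We now replace the bottom and the top by modules with symmetric roles.

**Definition 1** (Modular theory). A *modular theory* is a possibly infinite family of *modules* $(U_i,Q_i,\Gamma_i)$, where the sets $U_i$ are pairwise disjoint and cover $At$, and for each $i$:

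1. $Q_i$ is a set of modal formulas $q$ with $\emptyset\ne Atoms(q)\subseteq U_i$, called the *queries to module $i$*;
2. every occurrence in the theory $\Gamma_i$ of an atom outside $U_i$ lies inside a query to another module;
3. no atom outside $U_i$ has a strictly positive occurrence in $\Gamma_i$.

The maximal occurrences in $\Gamma_i$ of queries to other modules are called *foreign*. We put $\Gamma=\bigcup_i\Gamma_i$ and $Q=\bigcup_iQ_i$.

The modular theory is *rule-like* if every query and every modal subformula of $\Gamma$ has the form $\mathbf K\varphi$ with $\varphi$ objective, and every occurrence of a modal formula in $\Gamma$ is negated or odd.

Given a program, any partition that keeps together the head and objective body atoms of each rule yields a rule-like modular theory. Rule-like theories may also contain quantifiers and arbitrary objective formulas under $\mathbf K$.

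Condition 3 says that a module does not derive foreign atoms. To see why it is needed, take $\Gamma_1=\{a\leftarrow\mathbf K a\}$ and $\Gamma_2=\{\mathbf K a\}$ with $U_1=\{a\}$. Then $[\{a\}]$ is a FAEEL-world view of the union, but not of $\Gamma_1$.

Given a modular theory and a total view $W$, we write

$$W_i=W|_{U_i},\qquad S=\{q\in Q\mid W(q)=1\},\qquad S_i=S\cap Q_i.$$

**Definition 2** (Solution). For a map $\sigma$ from $S\setminus S_i$ to formulas, $E_i[\sigma]$ results from $\Gamma_i$ by replacing each foreign occurrence of a query $q$

- by $\bot$, if $q\notin S$;
- by $\top$, if $q\in S$ and the occurrence is negated;
- by $\sigma(q)$, otherwise.

We write $E_i$ when $\sigma$ is constantly $\top$. The view $W$ is a *solution* if $W=\bigsqcup_iW_i$ and each $W_i$ is a FAEEL-world view of $E_i$.

**Example 1.** Let rules (1) and (2) be modules 1 and 2, with $Q_1=\{\mathbf K a\}$ and $Q_2=\{\mathbf K b\}$. For $W=[\{a,b\}]$ we get $E_1=\{a\leftarrow\top\}$ and $E_2=\{b\leftarrow\top\}$, so $W$ is a solution. It is not a FAEEL-world view, because $[\langle\emptyset,\{a,b\}\rangle]$ is a witness against it.

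The next reduct makes this circularity visible inside a single module.

**Definition 3** (Ordered solution). For a well-order $<$ on $S$, let $E_i^<$ be $E_i[\sigma]$ with

$$\sigma(q)=\textstyle\bigwedge\{p\in S_i\mid p<q\}.$$

The view $W$ is an *ordered solution* if $W=\bigsqcup_iW_i$ and there is a well-order $<$ on $S$ such that each $W_i$ is a FAEEL-world view of $E_i^<$.

**Example 2** (Example 1 continued). With $\mathbf K a<\mathbf K b$ we get $E_1^<=\{a\leftarrow\mathbf K a\}$, which rejects $[\{a\}]$. The other order fails symmetrically, so $[\{a,b\}]$ is not an ordered solution. If module 1 also contains (3), then $E_1^<$ has the FAEEL-world view $[\{a,c\},\{a,d\}]$ for the order $\mathbf K a<\mathbf K b$. Hence $[\{a,b,c\},\{a,b,d\}]$ is an ordered solution.

Outside the rule-like class, a world view may admit no order.

**Example 3.** Take

$$\Gamma_1=\{\mathbf K a\vee\mathbf K b,\ \ a\leftarrow\mathbf K c,\ \ b\leftarrow\mathbf K c\},\qquad \Gamma_2=\{c\leftarrow\mathbf K a,\ \ c\leftarrow\mathbf K b\}$$

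with $Q_1=\{\mathbf K a,\mathbf K b\}$ and $Q_2=\{\mathbf K c\}$. Every model gives value $1$ to $c$, and hence to $a$ and $b$. So the G91-world view $[\{a,b,c\}]$ is a FAEEL-world view.

If $\mathbf K c$ is the least query, then $E_2^<=\{c\leftarrow\mathbf K c\}$ rejects $[\{c\}]$. If $\mathbf K a$ is least, then $[\langle\{b\},\{a,b\}\rangle]$ is a witness against $[\{a,b\}]$ for $E_1^<$. The case of $\mathbf K b$ is symmetric.

For such theories we examine sets of queries instead.

**Definition 4** (Supported solution). Let $X\subseteq S$ with $X_i=X\cap Q_i\neq\emptyset$. Put

$$E_i^X=E_i[\sigma]\ \cup\ (S_i\setminus X)\ \cup\ \{\textstyle\bigvee X_i\to\bigwedge X_i\},$$

where $\sigma(q)=\bigwedge X_i$ if $q\in X$, and $\sigma(q)=\top$ otherwise. Module $i$ *supports* $X$ if $X_i\ne\emptyset$ and $W_i$ is a FAEEL-world view of $E_i^X$.

A set of queries is *shared* if it meets at least two of the $Q_i$. A solution is *supported* if every shared $X\subseteq S$ is supported by some module.

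Informally, a module supports $X$ if it can establish one of its own queries in $X$ from the true queries outside $X$. In Example 3, module 1 supports $\{\mathbf K a,\mathbf K b,\mathbf K c\}$, and module 2 supports the other two shared sets.

The theories $E_i$, $E_i^<$ and $E_i^X$ contain only atoms of $U_i$, and they depend on $W$ only through $S$.

## 4 Splitting Across Epistemic Cycles

We fix a modular theory and a total view $W$. As in Fandinno (2019), we treat the G91 condition and the absence of witnesses separately. Propositions 1–5 are proved in the appendix. The first says that cycles are no obstacle for G91.

**Proposition 1.** *$W$ is a G91-world view of $\Gamma$ iff $W=\bigsqcup_iW_i$ and each $W_i$ is a G91-world view of $E_i$.*

To analyse witnesses, we define the set of queries *lost* in a view $V$ as

$$L(V)=\{q\in Q\mid V(q)=\tfrac12\}.$$

By Observation 1, if $V^t=W$, then $L(V)\subseteq S$ and the other queries of $S$ have value $1$ in $V$. If $V^t=W_i$, the same holds with $S_i$ in place of $S$. A total view loses no query.

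In the proofs we also use a truth constant $\frac12$, for which Observation 1(b) and (d) remain valid. For $X\subseteq S$, let $D_i(X)$ be $E_i[\sigma]$ with $\sigma(q)=\frac12$ for $q\in X$, and $\sigma(q)=\top$ otherwise. Note that $D_i(X)=E_i$ whenever $X\subseteq Q_i$.

The next two results take witnesses apart and put them together.

**Proposition 2.** *Let $V^t=W$ and $X=L(V)$. Then $L(V|_{U_i})=X\cap Q_i$, and $V\models\Gamma_i$ iff $V|_{U_i}\models D_i(X)$.*

**Proposition 3.** *Let $W=\bigsqcup_iW_i$ be a model of $\Gamma$. Let $V_i^t=W_i$ for all $i$, and put $X=\bigcup_iL(V_i)$. If some $V_i$ is non-total and every non-total $V_i$ is a model of $D_i(X)$, then $\bigsqcup_iV_i$ is a witness against $W$ for $\Gamma$.*

The reducts of Section 3 simulate the constant $\frac12$ by means of the module's own queries. Given a well-order on $S$, we write ${\uparrow}q=\{p\in S\mid q\le p\}$.

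**Proposition 4.** *Let $V^t=W_i$, let $<$ be a well-order on $S$, and let $X\subseteq S$ meet $Q_i$.*

- *(a) If $L(V)=\emptyset$, then each pair $(V,e)$ satisfies either all or none of $E_i$, $E_i^<$ and $E_i^X$. In particular, $W_i$ is a G91-world view of all or none of them.*
- *(b) If $q$ is the least element of $L(V)$, then $V\models E_i^<$ iff $V\models D_i({\uparrow}q)$.*
- *(c) If $L(V)\neq\emptyset$, then $V\models E_i^X$ iff $L(V)=X\cap Q_i$ and $V\models D_i(X)$.*

Rule-like theories have two further properties.

**Proposition 5.** *Suppose that the modular theory is rule-like.*

- *(a) If $X\subseteq Y\subseteq S$, then every model of $D_i(X)$ is a model of $D_i(Y)$.*
- *(b) The union of any non-empty family of models $V$ of $D_i(X)$ with $V^t=W_i$ is again such a model.*

**Main Theorem** (Splitting across cycles). *For any modular theory $\Gamma$ and any total belief view $W$, the following are equivalent:*

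- *(i) $W$ is a FAEEL-world view of $\Gamma$;*
- *(ii) $W$ is a supported solution.*

*If the modular theory is rule-like, they are also equivalent to:*

- *(iii) $W$ is an ordered solution.*

*Proof.* By Theorem 1 and Propositions 1 and 4(a), each of the three conditions implies that $W$ is a G91-world view of $\Gamma$. We may therefore assume this. Then $W=\bigsqcup_iW_i$ is a model of $\Gamma$, and $W_i$ is a G91-world view of all the theories $E_i$, $E_i^<$ and $E_i^X$. By Theorem 1, only the existence of witnesses remains to be examined.

*(i) implies (ii).* Suppose that $V_i$ is a witness against $W_i$ for $E_i$. Put $V_j=W_j$ for $j\ne i$, and $X=L(V_i)$. Since $X\subseteq Q_i$, we have $D_i(X)=E_i$. Proposition 3 then gives a witness against $W$, contradicting (i). So $W$ is a solution.

Now suppose that no module supports some shared $X\subseteq S$. For each $i$ with $X\cap Q_i\ne\emptyset$, choose a witness $V_i$ against $W_i$ for $E_i^X$. If $L(V_i)$ were empty, Proposition 4(a) would make $V_i$ a witness for $E_i$, which we have just excluded. Hence Proposition 4(c) gives $L(V_i)=X\cap Q_i$ and $V_i\models D_i(X)$. For the remaining modules put $V_i=W_i$. Then $\bigcup_iL(V_i)=X$, and Proposition 3 again contradicts (i).

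*(ii) implies (i).* Suppose that $V$ is a witness against $W$, and put $X=L(V)$ and $V_i=V|_{U_i}$. By Proposition 2, $L(V_i)=X\cap Q_i$ and $V_i\models D_i(X)$ for all $i$.

If $X$ is not shared, there is an $i$ such that $X\subseteq Q_i$ and $V_i$ is non-total. Indeed, we take the module that $X$ meets if $X\ne\emptyset$, and any module with $V_i$ non-total otherwise. Then $V_i$ is a witness against $W_i$ for $D_i(X)=E_i$, so $W$ is not a solution.

If $X$ is shared, Proposition 4(c) shows that $V_i$ is a witness against $W_i$ for $E_i^X$ whenever $X$ meets $Q_i$. So no module supports $X$. Both cases contradict (ii).

From now on, the modular theory is rule-like.

*(iii) implies (i).* Let $<$ be the given well-order. Suppose that $V$ is a witness against $W$, and define $X$ and $V_i$ as above. If $X=\emptyset$, some non-total $V_i$ is a model of $E_i$, and hence of $E_i^<$ by Proposition 4(a). This contradicts (iii).

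Otherwise, let $q$ be the least element of $X$, say $q\in Q_i$. Since $V_i\models D_i(X)$ and $X\subseteq{\uparrow}q$, Proposition 5(a) gives $V_i\models D_i({\uparrow}q)$. As $q$ is also the least element of $L(V_i)$, Proposition 4(b) makes $V_i$ a witness against $W_i$ for $E_i^<$. This again contradicts (iii).

*(i) implies (iii).* For $X\subseteq S$, let $V_i^X$ be the union of all models $V$ of $D_i(X)$ with $V^t=W_i$. The view $W_i$ is one of them, by Proposition 5(a) and $W_i\models D_i(\emptyset)$. So $V_i^X\models D_i(X)$ by Proposition 5(b).

We claim that for every non-empty $X\subseteq S$ there are a module $i$ and a query $q\in X\cap Q_i$ with $V_i^X(q)=1$. Otherwise, $Y=\bigcup_iL(V_i^X)$ contains $X$. Then some $V_i^X$ is non-total, and $V_i^X\models D_i(Y)$ for all $i$ by Proposition 5(a). Proposition 3 gives a witness against $W$, contradicting (i).

By transfinite recursion, choose $q_\alpha$ by applying the claim to $S\setminus\{q_\beta\mid\beta<\alpha\}$, until this set is empty. This enumeration defines a well-order $<$ on $S$, and the set from which $q$ was chosen is ${\uparrow}q$. Therefore

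$$V_i^{{\uparrow}q}(q)=1\qquad\text{for all } i \text{ and all } q\in S_i. \tag{4}$$

Suppose that $V$ is a witness against $W_i$ for $E_i^<$. We already know that $W$ is a solution, so $L(V)\ne\emptyset$ by Proposition 4(a). Let $q$ be the least element of $L(V)$. By Proposition 4(b), $V\models D_i({\uparrow}q)$, and hence $V\subseteq V_i^{{\uparrow}q}$. Since $q$ has the form $\mathbf K\varphi$ with $\varphi$ objective, (4) yields $V(q)=1$. This contradicts $q\in L(V)$. So $W$ is an ordered solution. ∎

When only one module is queried, there are no shared sets. This gives bottom-up splitting for theories with quantifiers and nested operators.

**Corollary 1.** *Let $B$ and $P$ be theories with $Atoms(B)\subseteq U$. Suppose that no atom of $U$ is strictly positive in $P$, and that every occurrence in $P$ of an atom of $U$ lies in a modal subformula with all atoms in $U$. Then the FAEEL-world views of $B\cup P$ are exactly the products $W_b\sqcup W_t$, where $W_b$ is a FAEEL-world view of $B$ and $W_t$ is a FAEEL-world view of $P_U^{W_b}$. The same holds for G91.*

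*Proof.* Take the modules $(U,Q_1,B)$ and $(At\setminus U,\emptyset,P)$, where $Q_1$ consists of the modal subformulas $q$ of $P$ with $\emptyset\ne Atoms(q)\subseteq U$. Then $E_1=B$. Also $E_2=P_U^{W_1}$, up to atom-free subformulas, whose values are constant. Stable models contain only atoms of their theory, so $W_b$ and $W_t$ are the two restrictions of their product. No set of queries is shared, and the result follows from the Main Theorem and Proposition 1. ∎

Theorem 2 is the case of programs. The corollary also covers, for instance, a bottom that defines $teach$ together with the top sentence

$$\forall y\,\big(review(y)\leftarrow \mathbf K\,\exists x\,teach(x,y)\wedge\neg\exists x\,\mathbf K\,teach(x,y)\big).$$

Plain solutions also suffice for many theories whose modules query each other. The *positive dependency graph* of $\Gamma$ has an edge from $a$ to $b$ when some implication $\varphi\to\psi$ occurs strictly positively in $\Gamma$, the atom $a$ is strictly positive in $\psi$, and $b$ has an even occurrence in $\varphi$. In a program, edges lead from the head atoms of a rule to the atoms $b$ such that $b$ or $\mathbf K b$ is one of its body literals.

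**Theorem 3.** *Let $\Gamma$ be a modular theory such that no infinite walk in its positive dependency graph changes module infinitely often. Then its FAEEL-world views are exactly its solutions.*

The proof is in the appendix. For finite $At$, the hypothesis says that no positive cycle meets two modules. It also holds for transfinite splitting sequences, where modules are indexed by ordinals and query only earlier ones.

One may ask whether some other reduct could dispense with orders and supporting modules. To answer this, we allow completely arbitrary tests on the individual modules.

**Definition 5** (Splitting scheme). Let $\mathcal C$ be a class of modular theories with fixed sets $U_i$ and $Q_i$. A *splitting scheme* for $\mathcal C$ consists of a set $\Lambda$ of *labels* and relations $R_i$ such that, for all $\Gamma\in\mathcal C$ and all $W$,

$$W\text{ is a FAEEL-world view of }\Gamma\quad\text{iff}\quad\exists\ell\in\Lambda\ \ \forall i\ \ R_i(\Gamma_i,W,\ell).$$

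Each test sees one module, the whole candidate view and the label. Theorems 2 and 3 give schemes with a single label. In the Main Theorem, the label is an order or a choice of supporting modules.

**Theorem 4** (Optimality). *Let $At$ be finite, fix its partition into sets $U_i$, and let $Q_i=\{\mathbf K a\mid a\in U_i\}$. The least number of labels in a splitting scheme is exactly:*

- *(a) for the modular theories whose modules are programs, the number of acyclic orientations of the graph that joins any two atoms of different modules;*
- *(b) for all modular theories, $\prod_{\emptyset\ne X\subseteq Q}m(X)$, where $m(X)$ is the number of sets $Q_i$ that $X$ meets.*

*Proof.* We begin with the upper bounds. The reduct $E_i^<$ depends only on comparisons between queries to different modules. Every order on $S$ extends to $Q$, where these comparisons form an acyclic orientation. So condition (iii) of the Main Theorem is a scheme with one label per acyclic orientation.

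For (b), take as labels the functions $\beta$ that assign to each non-empty $X\subseteq Q$ a module that $X$ meets. Let $R_i$ state that $W=\bigsqcup_jW_j$, that $W_i$ is a FAEEL-world view of $E_i$, and that module $i$ supports every shared $X\subseteq S$ with $\beta(X)=i$. This is a scheme by condition (ii).

For the lower bounds, put $W=[At]$. We build one theory for each of the above labels, and each has $W$ as a FAEEL-world view. We then show that any two of them can be mixed, module by module, into a theory for which $W$ is not a FAEEL-world view. No scheme can accept two of these theories with the same label, since it would also accept the mixture.

(a) For an acyclic orientation $o$, let $\Pi^o$ contain, for each atom $a$ and in the module of $a$, the rule

$$a\leftarrow\textstyle\bigwedge\{\mathbf K b\mid o\text{ has an arc from }b\text{ to }a\}.$$

In every mixture of these programs, all bodies are true in $W$, so $W$ is a G91-world view. By induction along $o$, every model of $\Pi^o$ gives value $1$ to each $\mathbf K a$. Thus $W$ is a FAEEL-world view of $\Pi^o$.

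If $o\ne o'$, there are atoms $a$ and $b$ in different modules such that $o$ has an arc from $b$ to $a$ and $o'$ has the opposite arc. Take the module of $a$ from $\Pi^o$ and all other modules from $\Pi^{o'}$. Let $H$ be the least model of the definite program obtained by erasing $\mathbf K$ from this mixture. The only rule for $a$ needs $b$, and the only rule for $b$ needs $a$, so $a\notin H$. In a singleton view, $\mathbf K x$ has the value of $x$. Hence $[\langle H,At\rangle]$ is a witness against $W$ for the mixture.

(b) Given $\beta$, choose a query $p_X\in X\cap Q_{\beta(X)}$ for each non-empty $X\subseteq Q$, and let

$$\theta_X=\Big(\textstyle\bigwedge(Q\setminus X)\wedge\bigwedge_{q\in X}(q\to p_X)\Big)\to p_X.$$

Module $i$ of $\Gamma^\beta$ consists of the rules $a\leftarrow\mathbf K a$ for $a\in U_i$ and the formulas $\theta_X$ with $\beta(X)=i$. It satisfies Definition 1. In every mixture of such theories, the reduct with respect to $W$ is equivalent to the set of facts $At$, so $W$ is a G91-world view.

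Let $V^t=W$, so that every query has value $\frac12$ or $1$ in $V$. The rules $a\leftarrow\mathbf K a$ hold in every view. The formula $\theta_X$ fails in $V$ iff $V(p_X)=\frac12$ and its antecedent has value $1$, that is, iff $L(V)=X$. Moreover, $V$ is non-total iff $L(V)\ne\emptyset$, and every $X\subseteq Q$ equals $L(V)$ for some singleton $V$ with $V^t=W$.

It follows that $W$ is a FAEEL-world view of a mixture iff the mixture contains a formula $\theta_X$ for every non-empty $X$. This is the case for $\Gamma^\beta$. If $\beta(X)=i\neq\beta'(X)$, take module $i$ from $\Gamma^{\beta'}$ and all others from $\Gamma^\beta$. This mixture has no formula for $X$. ∎

For programs with $k$ modules of one atom each, exactly $k!$ labels are needed. For two modules of $n$ atoms each, general theories need exactly $2^{(2^n-1)^2}$ labels. Programs then need between $(n!)^2$ and $(2n)!$ labels; the lower estimate counts the orders that start in the first module and alternate between the two.

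## 5 Related work

Epistemic splitting adapts the theorem of Lifschitz and Turner (1994). The results closest to ours are those of Cabalar et al. (2021) for G91 and Fandinno (2019) for FAEEL, as the table shows.

| Result | Semantics | Language | Dependencies between parts | Agreed besides $W$ |
|---|---|---|---|---|
| Cabalar et al. (2021) | G91 | programs | one-way | nothing |
| Fandinno (2019) | FAEEL | programs | one-way | nothing |
| Theorem 3 | FAEEL | modular theories | positive walks change module finitely often | nothing |
| Main Theorem (iii) | FAEEL | rule-like modular theories | arbitrary | a well-order |
| Main Theorem (ii) | FAEEL | modular theories | arbitrary | supporting modules |

Costantini and Formisano (2024) evaluate a one-way division from the top down. Vennekens et al. (2006) split autoepistemic theories along a stratification. Watson (2000) gives a one-way theorem for G91 under a safety condition. His top may use bottom atoms in objective literals, which Definition 1 does not allow, so his result is not subsumed by ours.

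Our proofs do not use the statement in Fandinno (2019) that FEEL alone satisfies epistemic splitting, and that statement needs a correction. The view $[\{a,c\},\{b,d\}]$ is a FEEL-world view of $\{a\vee b,\ c\vee d\}$, but it is not the product of its restrictions to $\{a,b\}$ and $\{c,d\}$. The product form comes from the G91 condition. Theorem 2 itself is unaffected, as Corollary 1 confirms.

In ordinary answer set programming, the module theorems of Oikarinen and Janhunen (2008) and Janhunen et al. (2009) exclude positive cycles between modules. Moura and Damásio (2015) study how to admit them in that non-epistemic setting. Theorem 3 is a modal version of symmetric splitting (Ferraris et al. 2009). Its condition on walks and the pattern of its proof are due to Harrison and Lifschitz (2016). Plain solutions resemble the equilibria of multi-context systems (Brewka and Eiter 2007).

Certifying foundedness by an order is an old idea, both in logic programming (Fages 1994; Ben-Eliyahu and Dechter 1994) and in autoepistemic logic (Niemelä 1991). Here only the queries are ordered, and the order is compiled into an ordinary theory for each module. Unlike the rankings of Ben-Eliyahu and Dechter, ours need no head-cycle-freeness, because belief views can be merged as in Proposition 5(b). Definition 4 is in the spirit of unfounded sets and of loop formulas (Lin and Zhao 2004). The lower bounds in Theorem 4 use the fooling-set method of communication complexity (Kushilevitz and Nisan 1997).

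## 6 Conclusions

When modules derive only their own atoms and communicate through modal queries about single modules, their FAEEL-world views can be checked module by module, whatever cycles the queries form. Programs and other rule-like theories need a common well-order of the true queries. General theories need a supporting module for each shared set of true queries. For finite signatures with queries $\mathbf K a$, neither number of cases can be reduced. The one-way case recovers Fandinno's theorem and extends it to quantifiers and nested modal operators.

In the presence of cycles, the result is a guess-and-check characterisation rather than a bottom-up procedure. It does not cover objective references between modules, or queries such as $\mathbf K(a\vee b)$ with $a$ and $b$ in different modules.

## References

Ben-Eliyahu, R. and Dechter, R. 1994. Propositional semantics for disjunctive logic programs. *Annals of Mathematics and Artificial Intelligence* 12.

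Brewka, G. and Eiter, T. 2007. Equilibria in heterogeneous nonmonotonic multi-context systems. In *Proc. AAAI*.

Cabalar, P., Fandinno, J. and Fariñas del Cerro, L. 2020. Autoepistemic answer set programming. *Artificial Intelligence* 289, 103382.

Cabalar, P., Fandinno, J. and Fariñas del Cerro, L. 2021. Splitting epistemic logic programs. *Theory and Practice of Logic Programming (TPLP)* 21. arXiv:1812.08763.

Costantini, S. and Formisano, A. 2024. Epistemic logic programs: a study of some properties. *TPLP* 24. arXiv:2309.16344.

Fages, F. 1994. Consistency of Clark's completion and existence of stable models. *Methods of Logic in Computer Science* 1.

Fandinno, J. 2019. Founded (auto)epistemic equilibrium logic satisfies epistemic splitting. *TPLP* 19. arXiv:1907.09247.

Fandinno, J., Faber, W. and Gelfond, M. 2022. Thirty years of epistemic specifications. *TPLP* 22. arXiv:2108.07669.

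Ferraris, P., Lee, J., Lifschitz, V. and Palla, R. 2009. Symmetric splitting in the general theory of stable models. In *Proc. IJCAI*.

Gelfond, M. 1991. Strong introspection. In *Proc. AAAI*.

Harrison, A. and Lifschitz, V. 2016. Stable models for infinitary formulas with extensional atoms. *TPLP* 16. arXiv:1608.01603.

Janhunen, T., Oikarinen, E., Tompits, H. and Woltran, S. 2009. Modularity aspects of disjunctive stable models. *Journal of Artificial Intelligence Research* 35.

Kushilevitz, E. and Nisan, N. 1997. *Communication Complexity*. Cambridge University Press.

Lifschitz, V. and Turner, H. 1994. Splitting a logic program. In *Proc. ICLP*.

Lin, F. and Zhao, Y. 2004. ASSAT: computing answer sets of a logic program by SAT solvers. *Artificial Intelligence* 157.

Moura, J. and Damásio, C. V. 2015. Allowing cyclic dependencies in modular logic programming. In *Proc. EPIA*.

Niemelä, I. 1991. Constructive tightly grounded autoepistemic reasoning. In *Proc. IJCAI*.

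Oikarinen, E. and Janhunen, T. 2008. Achieving compositionality of the stable model semantics for smodels programs. *TPLP* 8.

Truszczyński, M. 2012. Connecting first-order ASP and the logic FO(ID) through reducts. In *Correct Reasoning*. Springer.

Vennekens, J., Gilis, D. and Denecker, M. 2006. Splitting an operator: algebraic modularity results for logics with fixpoint semantics. *ACM Transactions on Computational Logic* 7.

Watson, R. 2000. A splitting set theorem for epistemic specifications. arXiv:cs/0003038.

## Appendix A Proofs of Results

**Proof of Theorem 1.** Let $V$ be a witness against $W$ and let $e\in V$. Then $(V,e)$ is a belief model, so $(W,e^t)$ is not in equilibrium, although $e^t\in W$. Hence FAEEL-world views have no witnesses. Being non-empty, they are also models.

Both sides of the equivalence thus imply that $W$ is a model without witnesses, and we assume this. Every belief model $(V,e)$ with $V^t=W$ then has $V=W$. Moreover, $(W,e)$ is a belief model iff $e$ satisfies $\Gamma^W$. So $(W,T)$ is a belief model in equilibrium iff $T\in\mathrm{SM}[\Gamma^W]$, and the two fixpoint equations coincide. ∎

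**Lemma 1.** *Let $V^t=W$ and $\varphi\in\Gamma_i$, and let $\varphi'$ be the corresponding formula of $D_i(L(V))$. Then $V(e,\varphi)=V|_{U_i}(e|_{U_i},\varphi')$ for every $e$.*

*Proof.* The value $V(q)$ of a query is $0$ outside $S$, $\frac12$ on $L(V)$, and $1$ on $S\setminus L(V)$. Hence each foreign occurrence that is not negated is replaced by its value in $V$.

Each negated foreign occurrence is replaced by its value in $W$. This preserves the value of the outermost negation containing it, because by Observation 1(a) that value is computed in $W$.

Thus $V(e,\varphi)=V(e,\varphi')$ for all $e$. Since $Atoms(\varphi')\subseteq U_i$, Observation 1(b) completes the proof. ∎

**Proof of Proposition 1.** Put $\Delta_i=(E_i)^{W_i}$, an objective theory with atoms in $U_i$. By Lemma 1 with $V=W$, an HT-interpretation $e$ satisfies $\Gamma^W$ iff $e|_{U_i}$ satisfies $\Delta_i$ for every $i$.

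Let $T$ satisfy $\Gamma^W$. A non-total $e$ with $e^t=T$ that satisfies $\Gamma^W$ has a non-total restriction $e|_{U_i}$ that satisfies $\Delta_i$. Conversely, a non-total $f$ with $f^t=T\cap U_i$ that satisfies $\Delta_i$ extends to such an $e$, by agreeing with $T$ outside $U_i$. Therefore

$$\mathrm{SM}[\Gamma^W]=\textstyle\bigsqcup_i\mathrm{SM}[\Delta_i].$$

If $W$ equals this product, no factor is empty, so $W_i=\mathrm{SM}[\Delta_i]$ for all $i$ and $W=\bigsqcup_iW_i$. The converse is immediate from the same equation. ∎

**Proof of Proposition 2.** By Observation 1(b), each $q\in Q_i$ has the same value in $V$ and in $V|_{U_i}$. By Observation 1(c), no other query is lost in $V|_{U_i}$. This proves the first claim. The second follows by applying Lemma 1 to every $e\in V$. ∎

**Proof of Proposition 3.** The view $V=\bigsqcup_iV_i$ is non-total, and it satisfies $V^t=W$ and $V|_{U_i}=V_i$. By Proposition 2, $L(V)=X$, and $V\models\Gamma_i$ whenever $V_i$ is non-total.

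Now let $V_i$ be total, $\varphi\in\Gamma_i$ and $e\in V$. All strictly positive atoms of $\varphi$ belong to $U_i$, so $V(e,\varphi)\ne\frac12$ by Observation 1(c). By Observation 1(a), $\lceil V(e,\varphi)\rceil=W(e^t,\varphi)=1$. Hence $V(e,\varphi)=1$. ∎

**Proof of Proposition 4.** (a) All queries in $S_i$ have value $1$ in $V$. So do all the substituted conjunctions and all the additional formulas of $E_i^X$. The statement on G91-world views is the case $V=W_i$.

(b) Let $r\in S\setminus S_i$. The conjunction $\bigwedge\{p\in S_i\mid p<r\}$ has value $\frac12$ if some element of $L(V)$ precedes $r$, and value $1$ otherwise. The first case holds iff $q<r$. Since $r\ne q$, this is equivalent to $r\in{\uparrow}q$. So every substituted conjunction has the value of the corresponding constant in $D_i({\uparrow}q)$.

(c) We have $V\models S_i\setminus X$ iff $L(V)\subseteq X_i$. In that case $\bigwedge X_i$ has value $\frac12$, because $L(V)\neq\emptyset$. Then $\bigvee X_i\to\bigwedge X_i$ holds iff every query in $X_i$ is lost. So the additional formulas of $E_i^X$ hold iff $L(V)=X_i$. When they hold, every substituted formula has the value of the corresponding constant in $D_i(X)$. ∎

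**Proof of Proposition 5.** In a rule-like theory, modal subformulas are not nested. Each formula of $D_i(X)$ is therefore built by conjunction, disjunction and implication from components of three kinds:

1. atoms;
2. negations inherited from $\Gamma_i$, which do not depend on $X$ and do not contain the constant $\frac12$;
3. constants replacing foreign queries, and formulas $\mathbf K\psi$ with $\psi$ objective, each lying in an odd number of antecedents.

By Observation 1(d), lowering the values of components of the third kind cannot lower the value of the formula.

(a) Passing from $X$ to $Y$ only lowers some constants of the third kind from $1$ to $\frac12$.

(b) Let $V^*$ be the union, so that $(V^*)^t=W_i$. Take $e\in V^*$ and a member $V$ of the family with $e\in V$. When we pass from $(V,e)$ to $(V^*,e)$, atoms and constants keep their values. So do the inherited negations, by Observation 1(a). Since $V\subseteq V^*$, the value of each $\mathbf K\psi$ can only decrease. Hence $V^*(e,\varphi)\ge V(e,\varphi)=1$ for all $\varphi\in D_i(X)$. ∎

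**Proof of Theorem 3.** Every FAEEL-world view is a solution by the Main Theorem. Conversely, a solution $W$ is a G91-world view by Theorem 1 and Proposition 1. Suppose that $V$ is a witness against it. Let $A\ne\emptyset$ be the set of atoms that have value $\frac12$ in some member of $V$.

There is an $a\in A$ such that all atoms reachable from $a$ by walks within $A$ lie in the module of $a$. Otherwise, we could concatenate finite walks into one that changes module infinitely often. Let $Y$ be the set of these atoms, including $a$, and say $Y\subseteq U_i$. Put $Z=A\setminus Y$. No edge leads from $Y$ to $Z$.

For $e\in V$, let $e'$ result from $e$ by changing $\frac12$ to $1$ on $Z$, and put $V'=\{e'\mid e\in V\}$. Then $(V')^t=W$, and the atoms that take value $\frac12$ in $V'$ are exactly those of $Y$. For every formula $\varphi$ and all $e\in V$:

- if no atom of $Z$ has an even occurrence in $\varphi$, then $V'(e',\varphi)\le V(e,\varphi)$;
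- if no atom of $Z$ has an odd occurrence in $\varphi$, then $V'(e',\varphi)\ge V(e,\varphi)$.

These two statements follow by simultaneous induction. For atoms, $e'\ge e$ with equality outside $Z$. For negations, the two values are equal by Observation 1(a). The remaining cases follow from Observation 1(d).

Next we show, by induction on $\chi$, that $V'(e',\chi)\ge V(e,\chi)$ for all $e\in V$ whenever $\chi$ occurs strictly positively in $\Gamma$. Only the case $\chi=\varphi\to\psi$ does not follow directly from monotonicity.

If no atom of $Y$ is strictly positive in $\psi$, then $V'(e',\chi)\ne\frac12$ by Observation 1(c). Hence $V'(e',\chi)=\lceil V(e,\chi)\rceil$ by Observation 1(a), which suffices.

Otherwise, no atom of $Z$ has an even occurrence in $\varphi$, since there is no edge from $Y$ to $Z$. Hence $V'(e',\varphi)\le V(e,\varphi)$. The induction hypothesis gives $V'(e',\psi)\ge V(e,\psi)$, and Observation 1(d) gives the inequality for $\chi$.

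Thus $V'\models\Gamma$. Since $\emptyset\ne Y\subseteq U_i$, the view $V'|_{U_i}$ is non-total, and $L(V')\subseteq Q_i$ by Observation 1(c). By Proposition 2, $V'|_{U_i}$ is a witness against $W_i$ for $D_i(L(V'))=E_i$. This contradicts the assumption that $W$ is a solution. So $W$ has no witness, and it is a FAEEL-world view by Theorem 1. ∎
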